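# Active Exploration of Dynamical Systems under Colored Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for actively exploring nonlinear systems assume that the process noise cannot be predicted from its past. Wind, payloads and drift violate this assumption, and regression on the observed transitions can then be biased however the data are collected. Can a system be explored well enough for zero-shot planning when the correlations of its noise are unknown and unrestricted? We show that it can. Our algorithm, TwinEx, pairs each real trajectory with a simulated twin and lets a coin decide which of the two is executed. For dynamics in a reproducing kernel Hilbert space, it learns to simulate every policy of a given class to total variation $\varepsilon$, without fitting a noise model. If some unknown controller can undo any single action within $k$ steps, then $\tilde O(T^3/\varepsilon^2)$ episodes of length $T$ suffice, for fixed $k$ and kernels of polylogarithmic information gain. The cost is exponential in $k$, and we prove that this is unavoidable for the guarantee we obtain. Even solving one known task under a known noise law can take $2^{\Omega(k^{1/3})}$ episodes, whereas polynomially many suffice under white noise.

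## 1 Introduction

Active exploration aims to learn a model of a system once and reuse it for many tasks. Sukhija et al. (2023) gave such a method, OpAx, for dynamics in a reproducing kernel Hilbert space (RKHS). It steers the system toward high epistemic uncertainty and regresses next states on state-action pairs. Its analysis needs the noise to be unpredictable, as do those of Kakade et al. (2020), Curi et al. (2020) and Sukhija et al. (2025).

Physical disturbances usually persist. A gust that displaced a drone a moment ago is still blowing now, so the current state is correlated with the current noise. Regression attributes part of the gust to the state, and the model becomes confident and wrong.

For linear systems, the classical remedy is to use random inputs as instrumental variables. For nonlinear systems, this requires instruments that reveal every relevant feature of the state, and finding them is itself an exploration problem. Fitting a noise model does not help in general, since the noise is an unrestricted distribution on whole trajectories. We therefore ask: *how should one interact with a nonlinear system to separate its dynamics from disturbances that one cannot model?*

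**Contributions.** We introduce *Twin Exploration* (TwinEx) and prove a finite-sample guarantee for it (Theorem 1). The noise may be white Gaussian noise plus any sub-Gaussian process, with no stationarity, mixing or zero-mean condition. The learned simulator supports zero-shot planning for arbitrary bounded costs (Corollary 1). To our knowledge, this is the first such guarantee for nonlinear dynamics with unmodeled colored noise.

The cost is governed by the number $k$ of steps needed to undo an action. It is polynomial for constant $k$, which covers fully actuated second-order systems. The choice $k=T$ covers every system.

We also show that the exponent of our bound has the optimal order in $k$, and that planning alone has superpolynomial cost in $k$ (Theorem 2). Colored noise thus changes which nonlinear systems can be learned efficiently.

## 2 Problem Setting

We study the system
$$x_{t+1}=f^*(x_t,u_t)+w_t,\qquad t=0,\dots,T-1,$$
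with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathcal U$ and a fixed $x_0$. Each episode draws a fresh sequence $w=(w_0,\dots,w_{T-1})$ from an unknown law $\nu$, independently of the learner. A policy maps the states seen so far to an action. Downstream tasks use a finite policy class $\Pi$. All maps, including the choices made by algorithms, are taken to be measurable.

**Regression fails.** Let $T=2$, $x_0=0$, $|u_t|\le1$ and $f^*(x,u)=\theta x+u$ with $\theta=0$. Let $w_t=\xi+g_t$, where $\xi,g_0,g_1$ are independent standard Gaussians. Given $u_0$, we have $\mathbb E[x_1w_1]=1$ and $\mathbb E[x_1^2]\le3$. The least-squares estimate of $\theta$ is therefore asymptotically at least $1/3$, under every exploration rule.

**What can be learned.** The function $f^*$ need not be identifiable. For example, $x_{t+1}=\theta x_t+w_t$ can be rewritten as $x_{t+1}=w'_t$ with a different noise law. We ask instead for a way to convert a recorded trajectory into one of another policy, under almost the same noise.

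For $x=(x_1,\dots,x_T)$ and a policy $\pi$, let $z_t^\pi(x)=(x_t,\pi(x_0,\dots,x_t))$. The noise that produces $x$ under $\pi$ is
$$W^\pi(x)=\big(x_{t+1}-f^*(z^\pi_t(x))\big)_{t<T}.$$
A *causal shift* is a map of $(\mathbb R^{d_x})^T$ to itself that adds to each entry a function of the preceding entries. Causal shifts form a group under composition, and $W^\pi$ is one of them. The trajectory law $P^\pi$ is the law of $(W^\pi)^{-1}(w)$.

**Definition 1 (Replay).** A replay consists of a reference policy $\kappa$ and a causal shift $\rho_\pi$ for each $\pi\in\Pi$. Its error is
$$\operatorname{err}(\pi)=\mathbb E_{x\sim P^\kappa}\big\|W^\pi(\rho_\pi x)-W^\kappa(x)\big\|^2 .$$

A small error means that $\rho_\pi x$ is an exact trajectory of the true system under $\pi$, for a noise sequence close to the recorded one.

### 2.1 Assumptions

Operator norms below are Hilbert–Schmidt norms. For a feature map $\phi$, the maximum information gain (Srinivas et al., 2012) is
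$$\gamma_N=\sup_{z_1,\dots,z_N}\tfrac12\log\det\Big(I+\sum_{i\le N}\phi(z_i)\phi(z_i)^\top\Big).$$

**Assumption 1 (RKHS dynamics).** We have $f^*=f_0+\Theta^*\phi$ with $\|\Theta^*\|\le B$. The map $f_0$, the bound $B$ and the feature map $\phi$ are known. The features lie in the unit ball of a separable Hilbert space, and $\gamma_N=O(N^a)$ for some $a<1$.

This covers finitely many features. It also covers RBF and Matérn kernels evaluated on bounded inputs, such as saturated states (Vakili et al., 2021). No continuity is required.

**Assumption 2 (Colored noise).** We have
$$w_t=h_t(\xi,w_0,\dots,w_{t-1})+\sigma_wg_t,$$
where $\xi$ is an arbitrary random element and the $g_t$ are standard Gaussian vectors, independent of each other and of $\xi$. For each $\xi$, the map $w\mapsto(h_t(\xi,w_{<t}))_{t<T}$ is $\Lambda$-Lipschitz in the Euclidean norm. Moreover, $\Pr(\|w_t\|>R_0s)\le2e^{-s^2}$ for all $t$ and $s\ge0$. The learner knows only $R_0$ and a number $0<\sigma\le\min\{B,\sigma_w/(1+\Lambda)\}$.

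The case $h=0$ is the Gaussian setting of OpAx. The case $\Lambda=0$ already allows any exogenous sub-Gaussian process to be added to it. Positive $\Lambda$ also allows nonlinear autoregressions.

**Definition 2 (Recoverability).** Let $f$ be a model and $\kappa$ a state feedback. Start two copies of $f$ from the same state and drive them with the same noise. One uses $\kappa$ throughout. The other takes an arbitrary first action and then uses $\kappa$ for $k$ steps. The pair $(f,\kappa)$ is *$(k,\eta)$-recoverable* if the two final states are always within distance $\eta$. By convention, every pair is $(T,0)$-recoverable.

**Assumption 3.** For known $1\le k\le T$ and $\eta\ge0$, there is a feedback $\kappa^*$, not necessarily known, such that $(f^*,\kappa^*)$ is $(k,\eta)$-recoverable.

For $k=T$ the assumption is empty. Two standard classes satisfy it with small $k$.

- Let $f^*(x,u)=Ax+G(u+g(x,u))$, with unconstrained inputs and $g$ bounded and continuous. By Brouwer's theorem, a feedback can make $u+g(x,u)$ equal to a deadbeat linear feedback. Hence $\eta=0$, and $k$ is the controllability index of the controllable part of $(A,G)$. Fully actuated position-velocity systems have $k=2$.
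- If single actions have bounded effect and some feedback makes the system contracting, then $\eta$ decays geometrically in $k$.

## 3 Twin Exploration

We first relate the replay error to trajectory laws. Write $G_\#P$ for the image of a law $P$ under a map $G$.

**Lemma 1 (Small causal shifts are hard to detect).** Under Assumption 2, every causal shift $G$ satisfies
$$\mathrm{KL}(G_\#\nu\,\|\,\nu)\le\frac{\mathbb E\|G(w)-w\|^2}{2\sigma^2}.$$
In particular, $\operatorname{err}(\pi)\le\sigma^2\varepsilon^2$ implies $\mathrm{TV}((\rho_\pi)_\#P^\kappa,P^\pi)\le\varepsilon/2$.

This is a discrete Girsanov inequality. We prove it in Appendix A.1.

### 3.1 Twin Trajectories

Fix a model $f=f_0+\Theta\phi$, a feedback $\kappa$ and a policy $\pi$. Let $\pi^\tau$ follow $\pi$ before time $\tau$ and $\kappa$ from then on. Thus $\pi^0=\kappa$ and $\pi^T=\pi$.

For $0\le\tau<T$, the *twin* of a trajectory $x$ of $\pi^\tau$ is the trajectory $x'=\Gamma_\tau x$ of $\pi^{\tau+1}$ defined by
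$$x'_{t+1}=\begin{cases}x_{t+1}+f(z'_t)-f(z_t),&\tau\le t<\tau+k,\\ x_{t+1},&\text{otherwise.}\end{cases}\tag{1}$$
Here $z_t=z_t^{\pi^\tau}(x)$ and $z_t'=z_t^{\pi^{\tau+1}}(x')$. The map $\Gamma_\tau$ is a causal shift, so either trajectory determines the other. Our replay is
$$\rho_\pi=\Gamma_{T-1}\circ\dots\circ\Gamma_0 .\tag{2}$$
If $(f,\kappa)$ is $(k,0)$-recoverable, this simply simulates $f$ under $\pi$ with the recorded residuals as noise.

A *twin episode* draws $\tau$ uniformly from $\{0,\dots,T-1\}$ and a fair sign $S$. It runs $\pi^{\tau+1}$ if $S=1$ and $\pi^\tau$ otherwise, and computes the other trajectory from (1). For each *lag* $j=0,\dots,k$, with $t=\tau+j$, it records
$$\psi_j=\phi(z'_t)-\phi(z_t),\qquad y_j=\Theta\psi_j+2S\big(x^{\rm obs}_{t+1}-f(z^{\rm obs}_t)\big).$$
The superscript marks the executed trajectory, and both quantities are zero if $t\ge T$. With $\Delta=f^*-f$, checking the two signs gives, for $t<T$,
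$$y_j=\Theta^*\psi_j+\zeta_j,\qquad\zeta_j=S\big(2w_t+\Delta(z_t)+\Delta(z'_t)\big).\tag{3}$$

Suppose the model predicts the differences at lags below $j$ exactly. Then, given the noise, the pair $(z_t,z_t')$ does not depend on $S$. The sign therefore centers $\zeta_j$, whatever the correlations of the noise. At lag zero this needs no model at all. We can thus learn by induction on the lag, which takes $k+1$ stages regardless of the horizon.

### 3.2 Exploration Objective

We keep one ridge regression per lag, with regularizer $\lambda_j$, design operator $V_j$ and response $b_j$. These define the confidence set and the uncertainties
$$\mathcal C=\Big\{\Theta:\|\Theta\|\le B,\ \ \|(\Theta V_j-b_j)V_j^{-1/2}\|\le2B\sqrt{\lambda_j}\ \text{ for all }j\Big\},$$
$$s_j(\psi)=\lambda_j\langle\psi,V_j^{-1}\psi\rangle .$$
The quantity $s_j(\psi_j)\in[0,4]$ is a Gaussian process posterior variance for the *difference* of two function values. The intrinsic reward is $r_\tau(x)=\sum_{j=0}^ks_j(\psi_j)$, evaluated on the pair $(x,\Gamma_\tau x)$. The exploration objective is its average along the replay:
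$$J(\pi)=\mathbb E_{x\sim P^\kappa}\Big[\frac1T\sum_{\tau<T}r_\tau(\Gamma_{\tau-1}\cdots\Gamma_0x)\Big].\tag{4}$$

> **TwinEx: Twin Exploration**
>
> **Init:** batch size $n$; $V_j=\lambda_jI$ and $b_j=0$ for $j=0,\dots,k$.
>
> **Repeat:**
> 1. *Select a model.* Pick $\Theta\in\mathcal C$ and $\kappa$ such that $(f,\kappa)$ is $(k,\eta)$-recoverable. Stop with failure if there is no such pair.
> 2. *Plan.* Run $\kappa$ for $n$ episodes. Let $\hat\pi\in\Pi$ maximize the sample version $\hat J$ of (4).
> 3. *Measure.* Run $n$ twin episodes for $\hat\pi$. Write $\hat{\mathbb E}$ for their average, and put $\hat s_j=\hat{\mathbb E}\,s_j(\psi_j)$.
> 4. *Update.* If $\hat s_j\le\lambda_j$ for all $j$, return $\kappa$ and the replay (2). Otherwise take the smallest $j$ with $\hat s_j>\lambda_j$, put $a=\lambda_j/\hat s_j$, and set
> $$V_j\leftarrow V_j+a\,\hat{\mathbb E}[\psi_j\psi_j^\top],\qquad b_j\leftarrow b_j+a\,\hat{\mathbb E}[y_j\psi_j^\top].$$

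As in OpAx, planning is treated as an oracle. We treat step 1 in the same way, and count only episodes.

## 4 Theoretical Results

We measure the complexity of the kernel by a form of the critical information gain of Du et al. (2021):
$$D(\lambda)=\min\{m\ge1:\ m>9\gamma_{\lceil4m/\lambda\rceil}\}.$$
It is nonincreasing in $\lambda$ and at most polynomial in $1/\lambda$. Given $\varepsilon,\delta\in(0,1)$ and $\iota\ge1$, put
$$K=k+1,\qquad R=2B+R_0\sqrt\iota,\qquad L=\iota+\log|\Pi|,$$
$$\lambda_k=\frac{\varepsilon^2\sigma^4}{10^5K^2T^3B^4},\qquad\lambda_{j-1}=\lambda_j\Big(\frac{\sigma}{60R\,D(\lambda_j)}\Big)^2,\qquad D=D(\lambda_0),\tag{5}$$
$$n=\Big\lceil\frac{200KLR^2D^2}{B^2\lambda_0}\Big\rceil,\qquad N=2nKD .$$
Choose $\iota$ so that $\iota\ge\log(3TN/\delta)$. This is possible because $N$ grows at most polynomially in $\iota$.

The key lemma bounds the bias at one lag by the uncertainty at smaller lags. Let $\bar\zeta_j$ be $\zeta_j$ with $w_t$ replaced by zero when $\|w_t\|>R_0\sqrt\iota$. For one twin episode, put
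$$M_j=\bar\zeta_j(V_j^{-1/2}\psi_j)^\top,\qquad\bar s_j=\mathbb E\,s_j(\psi_j).$$

**Lemma 2 (Bias of twin regression).** If $\Theta,\Theta^*\in\mathcal C$, then
$$\|\mathbb EM_j\|\le\frac{8RB}{\sigma}\Big(\frac{\bar s_j}{\lambda_j}\sum_{i<j}\bar s_i\Big)^{1/2}.$$

**Theorem 1.** Let Assumptions 1–3 hold with $\eta\le\varepsilon\sigma^2/(320KT^{3/2}B)$. TwinEx uses at most
$$N\le\frac{(k+1)^4\,T^3\,(\iota+\log|\Pi|)}{\varepsilon^2}\Big(\frac{60RD}{\sigma}\Big)^{2k+4}$$
episodes. With probability at least $1-\delta$, it returns a replay such that, for every $\pi\in\Pi$,
$$\operatorname{err}(\pi)\le\sigma^2\varepsilon^2\qquad\text{and}\qquad\mathrm{TV}\big((\rho_\pi)_\#P^\kappa,P^\pi\big)\le\varepsilon/2 .$$

The noise enters only through $R_0$ and $\sigma$. Its correlation time and the dimension of $\xi$ do not appear. For fixed $k,B,R_0,\sigma$, the theorem gives the following rates.

| Kernel | $D(\lambda)$ | Episodes |
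|---|---|---|
| $p$ features | $O(p\log(2/\lambda))$ | $\tilde O(p^{2k+4}T^3\varepsilon^{-2}\log\lvert\Pi\rvert)$ |
| RB kernel (RBF) | $\mathrm{polylog}(1/\lambda)$ | $\tilde O(T^3\varepsilon^{-2}\log\lvert\Pi\rvert)$ |
| Matérn | $\mathrm{poly}(1/\lambda)$ | $\mathrm{poly}(T,1/\varepsilon,\log\lvert\Pi\rvert)$ |

If the system can be made contracting, we can take $k=O(\log(T/\varepsilon))$, and the first two rows become quasi-polynomial. With $k=T$, every system satisfying Assumptions 1 and 2 can be learned to any accuracy.

**Corollary 1 (Zero-shot planning).** After TwinEx, record $\lceil2\varepsilon^{-2}\log(2M|\Pi|/\delta)\rceil$ further episodes of $\kappa$. Let $M$ trajectory costs with values in $[0,1]$ be revealed afterwards, chosen independently of these episodes. For each cost, pick the policy with the smallest average cost over the replayed episodes. With probability at least $1-2\delta$, all $M$ policies are $2\varepsilon$-optimal within $\Pi$ on the true system.

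**Lower bounds.** The dependence on $k$ cannot be made polynomial, even if the noise law is revealed to the learner.

**Theorem 2.** There are constants $c,C>0$ such that each statement below holds for infinitely many $k$, for a family of systems with these properties:

- Assumptions 1–3 hold with $\eta=0$, $T=k+1$ and $p$ features;
- all systems share one known noise law;
- $d_x,p,B,R_0,1/\sigma$ and $\log|\Pi|$ are at most $k^C$.

**(a)** Any algorithm that, with probability at least $2/3$ on each system, returns a replay with $\max_\pi\operatorname{err}(\pi)\le\sigma^2/4$ needs $k^{ck}$ episodes.

**(b)** For one known cost in $[0,1]$, any algorithm that, with probability at least $2/3$ on each system, returns a $1/2$-optimal policy needs $2^{ck^{1/3}}$ episodes.

For such families and constant $\varepsilon,\delta$, we can take $\iota=k^2$ in (5). Then $\log(1/\lambda_0)=O(k\log k)$, and Theorem 1 gives $k^{O(k)}$ episodes. The worst-case cost of learning a replay in this regime is therefore $k^{\Theta(k)}$. Part (b) contrasts with white Gaussian noise, under which polynomially many episodes suffice for every $k$ (Kakade et al., 2020).

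## 5 Related Work

Our starting point is OpAx (Sukhija et al., 2023), from which we take the task-agnostic setting and the use of posterior variance as a reward. Sukhija et al. (2025) showed that its optimistic planner can be replaced by the mean model. Mania et al. (2020) and Wagenmaker et al. (2023) study active identification with finitely many features. All of these works need unpredictable noise. When the noise is known to be white and Gaussian, such methods are preferable to ours, since they do not pay for $k$.

Instrumental variables are classical in system identification (Söderström and Stoica, 1983). Finite-sample results for linear systems allow even adversarial disturbances (Simchowitz et al., 2019; Hazan et al., 2020). Nonlinear instrumental-variable methods take informative instruments as given (Newey and Powell, 2003; Liao et al., 2021), whereas TwinEx constructs them. Correlated noise has recently been studied for nonlinear inference (Dieball et al., 2026) and for control with an explicit noise model (Leon and Kara, 2026). Tsiamis and Pappas (2021) found an exponential dependence on the controllability index for a different reason, namely weak excitation.

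Several of our ingredients have precedents. At lag zero, (3) is the action centering of Greenewald et al. (2017) and Krishnamurthy et al. (2018). Switching to a reference policy and removing one action's effect at a time is the idea behind structural nested models (Robins, 1994). Reusing noise or residuals for planning appears in Ng and Jordan (2000), Abbeel et al. (2006) and Buesing et al. (2019). CausalSim (Alomar et al., 2023) learns a replay from a given randomized trial by making the inferred disturbances independent of the policy. We add the bias bound across lags and the exploration that makes the replay accurate for all of $\Pi$. Theorem 2(b) is inspired by homomorphic secret sharing (Boyle et al., 2016).

## 6 Conclusion

Nonlinear systems can be explored for zero-shot planning without modeling the correlations of their noise. The price depends on how quickly an action can be undone.

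Some gaps remain. For planning alone, our bounds leave the range between $2^{\Omega(k^{1/3})}$ and $k^{O(k)}$ open. The lower bounds use discontinuous features and $\Lambda>0$. The upper bound needs a Gaussian innovation and optimization oracles, and we have not tested the method experimentally.

## Appendix A: Proofs

We use the Hellinger distance, with $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is a metric, it does not increase under maps, and $H^2\le\mathrm{KL}$. The Cauchy–Schwarz inequality and $dQ\le2\,dP+2(\sqrt{dQ}-\sqrt{dP})^2$ give, respectively,
$$\Big\|\int F\,d(P-Q)\Big\|^2\le2H^2(P,Q)\int\|F\|^2d(P+Q),\tag{6}$$
$$\int F\,dQ\le2\int F\,dP+2F_{\max}H^2(P,Q)\qquad\text{if }0\le F\le F_{\max}.\tag{7}$$

We also use the following inequality (Smale and Zhou, 2007, Lemma 2). Let $\hat X$ be the mean of $n$ independent copies of a Hilbert-space-valued variable $X$ with $\|X\|\le X_{\max}$. With probability at least $1-2e^{-L}$,
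$$\|\hat X-\mathbb EX\|\le\frac{2X_{\max}L}{n}+\sqrt{\frac{2L\,\mathbb E\|X\|^2}{n}}.\tag{8}$$

### A.1 Proof of Lemma 1

Put $v=G(w)-w$. We may assume $\mathbb E\|v\|^2<\infty$. Given $\xi$, the noise has a law $\nu_\xi$ with density proportional to $\exp(-\|w-h(\xi,w)\|^2/2\sigma_w^2)$. By Fubini's theorem, $G$ preserves Lebesgue measure. Hence
$$\mathrm{KL}(G_\#\nu_\xi\|\nu_\xi)=\frac{\mathbb E\big[\|\sigma_wg+d\|^2-\|\sigma_wg\|^2\mid\xi\big]}{2\sigma_w^2},\qquad d=v-h(\xi,w+v)+h(\xi,w).$$
The entry $d_t$ depends only on $\xi$ and $w_{<t}$, so the cross term has mean zero. Also $\|d\|\le(1+\Lambda)\|v\|$. Averaging over $\xi$ and using the joint convexity of KL proves the first claim.

For the second claim, take $G=W^\pi\circ\rho_\pi\circ(W^\kappa)^{-1}$ and apply Pinsker's inequality. ∎

### A.2 Proof of Lemma 2

Abbreviate $W^{\pi^\tau}$ and $P^{\pi^\tau}$ by $W^\tau$ and $P^\tau$. If $\Theta,\Theta^*\in\mathcal C$, then $\|(\Theta-\Theta^*)V_j^{1/2}\|\le4B\sqrt{\lambda_j}$. Thus
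$$\|(\Theta-\Theta^*)\psi\|^2\le16B^2s_j(\psi).\tag{9}$$

Let $e_\tau(x)=W^{\tau+1}(\Gamma_\tau x)-W^\tau(x)$ be the change of noise between twins. We have $z_t=z'_t$ for $t<\tau$ and for $t>\tau+k$. By (1), the only entries of $e_\tau$ that can be nonzero are
$$(e_\tau)_{\tau+j}=(\Theta-\Theta^*)\psi_j-\mathbf 1\{j=k\}\big(f(z'_{\tau+k})-f(z_{\tau+k})\big),\tag{10}$$
for $0\le j\le k$ and $\tau+j<T$.

Fix $j$ and $\tau$ with $t=\tau+j<T$. When $S=1$, we can write $M_j=F_\tau(w)$. Here $F_\tau$ depends on $w_{<t}$ only through the pair $(z_t,z'_t)$, and otherwise only on $w_t$. For $\tau+j\ge T$, put $F_\tau=0$.

When $S=-1$, the executed trajectory is $x=(W^\tau)^{-1}(w)$, and its twin is $(W^{\tau+1})^{-1}(w+e_\tau(x))$. Let $v$ agree with $e_\tau(x)$ at times before $t$ and vanish from $t$ on. The pair $(z_t,z'_t)$ is then exactly the one that $S=1$ would produce under the noise $w+v$. Since $(w+v)_t=w_t$, equation (3) gives
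$$M_j=-F_\tau(w+v).$$

The map $w\mapsto w+v$ is a causal shift involving only lags $i<j\le k$. By (9) and (10), $\|v\|^2\le16B^2\sum_{i<j}s_i(\psi_i)$. Let $\mu_+$ and $\mu_-$ be the laws of $(\tau,w)$ and $(\tau,w+v)$. Lemma 1 gives
$$H^2(\mu_+,\mu_-)\le\frac{8B^2}{\sigma^2}\sum_{i<j}\mathbb E[s_i(\psi_i)\mid S=-1]\le\frac{16B^2}{\sigma^2}\sum_{i<j}\bar s_i .$$

Since $\mathbb EM_j=\frac12\int F\,d(\mu_+-\mu_-)$, inequality (6) gives
$$\|\mathbb EM_j\|^2\le H^2(\mu_+,\mu_-)\,\mathbb E\|M_j\|^2 .$$
Finally, $\|\Delta(z)\|\le2B$ implies $\|\bar\zeta_j\|\le2R$, so
$$\|M_j\|^2\le4R^2s_j(\psi_j)/\lambda_j\le16R^2/\lambda_j .\tag{11}$$
Combining these three bounds proves the lemma. ∎

### A.3 Number of rounds

**Lemma 3.** Lag $j$ is updated fewer than $D(\lambda_j)$ times.

*Proof.* Let $\mu$ be a finitely supported distribution of inputs and $\ell\ge1$ an integer. We first show that
$$\log\det(I+\ell\,\mathbb E_\mu\phi\phi^\top)\le6\gamma_\ell .\tag{12}$$
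Start from $U=I$. Repeat $\ell$ times: pick $z$ in the support of $\mu$ maximizing $\langle\phi(z),U^{-1}\phi(z)\rangle$, and add $\phi(z)\phi(z)^\top$ to $U$.

The successive maxima are nonincreasing and lie in $[0,1]$. Since $s\le2\log(1+s)$ on $[0,1]$, their sum is at most $2\log\det U\le4\gamma_\ell$. For the final $U$, the left side of (12) is therefore at most
$$\log\det(U+\ell\,\mathbb E_\mu\phi\phi^\top)\le\log\det U+\ell\,\mathbb E_\mu\langle\phi,U^{-1}\phi\rangle\le6\gamma_\ell .$$

An update adds to $V_j$ a positive operator $A$ with $\operatorname{tr}(V_j^{-1}A)=a\hat s_j/\lambda_j=1$. It thus at least doubles $\det(V_j/\lambda_j)$.

On the other hand, $a\le1$ and $\psi\psi^\top\preceq2\phi(z)\phi(z)^\top+2\phi(z')\phi(z')^\top$. After $m$ updates, we thus have $V_j\preceq\lambda_jI+4m\,\mathbb E_\mu\phi\phi^\top$ for some $\mu$. By (12), $m\log2\le6\gamma_{\lceil4m/\lambda_j\rceil}$. This fails for $m=D(\lambda_j)$, so that count is never reached. ∎

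### A.4 Proof of Theorem 1

**Episodes.** By Lemma 3 there are at most $KD$ rounds, and hence at most $N$ episodes. The stated bound follows from (5), using $\lambda_0^{-1}\le\lambda_k^{-1}(60RD/\sigma)^{2k}$, $B\le R/2$ and $402\cdot10^5/4\le60^4$.

**Concentration.** In each round, apply (8) conditionally on the past to every $\hat J(\pi)$, every $\hat s_j$ and every $\hat{\mathbb E}M_j$. Also require $\|w_t\|\le R_0\sqrt\iota$ in all episodes, so that $\bar\zeta_j=\zeta_j$ in the data. The total failure probability is at most
$$2KD(|\Pi|+2K)e^{-L}+2TNe^{-\iota}\le3TNe^{-\iota}\le\delta .$$
We work on the complementary event.

For a variable in $[0,4K]$ with mean $\mu$, the deviation in (8) is at most $\mu/2+12KL/n\le(\mu+\lambda_0)/2$. Therefore
$$\bar s_j\le2\hat s_j+\lambda_0,\qquad J(\pi)\le2\hat J(\hat\pi)+\lambda_0\le3J(\hat\pi)+2\lambda_0\quad\text{for all }\pi\in\Pi.\tag{13}$$
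We also use $\sum_{i\le j}\lambda_i\le\frac43\lambda_j$, which follows from (5).

**The true model stays in $\mathcal C$.** This holds initially. Suppose it holds at the start of a round that updates lag $j$.

By the choice of $j$ and (13), $\bar s_i\le3\lambda_i$ for $i<j$, and $\bar s_j\le3\hat s_j$. In particular, $a\sqrt{\bar s_j/\lambda_j}\le\sqrt3$. Lemma 2 gives $\mathbb EM_0=0$ and, for $j\ge1$,
$$a\|\mathbb EM_j\|\le\frac{16\sqrt3\,RB}{\sigma}\sqrt{\lambda_{j-1}}\le\frac{B\sqrt{\lambda_j}}{2D(\lambda_j)}.$$
By (8), (11) and the choice of $n$,
$$a\|\hat{\mathbb E}M_j-\mathbb EM_j\|\le\frac{8RL}{n\sqrt{\lambda_j}}+R\sqrt{\frac{24L}{n}}\le6R\sqrt{\frac Ln}\le\frac{B\sqrt{\lambda_j}}{2D(\lambda_j)}.$$

After the update, (3) gives
$$\Theta^*V_j-b_j=\lambda_j\Theta^*-\sum_{\text{updates of lag }j}a\,\hat{\mathbb E}[\zeta_j\psi_j^\top].$$
Multiply on the right by $V_j^{-1/2}$. The first term then has norm at most $B\sqrt{\lambda_j}$. Since $V_j$ only grows, each summand has norm at most $B\sqrt{\lambda_j}/D(\lambda_j)$. By Lemma 3 the total is at most $2B\sqrt{\lambda_j}$, so $\Theta^*\in\mathcal C$. In particular, step 1 never fails.

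**The selected policy has small objective.** Consider the final round. By (9), (10) and the recoverability of $(f,\kappa)$, every policy satisfies
$$\|e_\tau(x)\|^2\le32B^2r_\tau(x)+2\eta^2 .\tag{14}$$
The hypothesis on $\eta$ gives $\eta^2\le B^2\lambda_k$.

For $\hat\pi$, put $m_\tau=\mathbb E_{P^\tau}r_\tau$. The stopping rule and (13) imply
$$\frac1T\sum_\tau m_\tau=\sum_j\mathbb E[s_j(\psi_j)\mid S=-1]\le2\sum_j\bar s_j\le8\lambda_k .$$
Lemma 1 and (14) give
$$H^2\big((\Gamma_\tau)_\#P^\tau,P^{\tau+1}\big)\le(16B^2m_\tau+\eta^2)/\sigma^2 .$$
Let $Q^\tau$ be the law of $\Gamma_{\tau-1}\cdots\Gamma_0x$ for $x\sim P^\kappa$. The triangle inequality and Cauchy–Schwarz yield
$$H^2(Q^\tau,P^\tau)\le T\sum_{i<\tau}H^2\big((\Gamma_i)_\#P^i,P^{i+1}\big)\le129\,T^2B^2\lambda_k/\sigma^2 .$$
Since $0\le r_\tau\le4K$, inequality (7) gives
$$J(\hat\pi)\le16\lambda_k+1032\,KT^2B^2\lambda_k/\sigma^2 .$$

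**Every policy has small error.** By (13) and $KT^2B^2/\sigma^2\ge2$, every $\pi\in\Pi$ satisfies $J(\pi)\le3121\,KT^2B^2\lambda_k/\sigma^2$. The changes of noise telescope:
$$W^\pi(\rho_\pi x)-W^\kappa(x)=\sum_{\tau<T}e_\tau(\Gamma_{\tau-1}\cdots\Gamma_0x).$$
At most $K$ summands are nonzero at any one time index. Hence, by (14),
$$\operatorname{err}(\pi)\le KT\big(32B^2J(\pi)+2\eta^2\big)\le10^5K^2T^3B^4\lambda_k/\sigma^2=\sigma^2\varepsilon^2 .$$
Lemma 1 gives the total variation bound. ∎

### A.5 Zero-shot guarantees

By Hoeffding's inequality and a union bound, all $M|\Pi|$ replayed averages are within $\varepsilon/2$ of their means with probability at least $1-\delta$. On the event of Theorem 1, these means are within $\varepsilon/2$ of the true expected costs. Each empirical minimizer is therefore $2\varepsilon$-optimal. This proves Corollary 1. ∎

### A.6 Proof of Theorem 2

We first build a block in which chaotic noise hides a large change of the dynamics. One block proves (a). For (b), many blocks together test whether an action equals the unknown parameter, while revealing almost nothing else.

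Throughout, $m$ is a sufficiently large integer, $\alpha=m^{-m}$ and $\sigma_w=1$.

**Layered systems.** The state consists of a flag and $k$ layers. Each layer has $\mathrm{poly}(m)$ real *channels* and a *register* of $\mathrm{poly}(m)$ bits. A bit is written as $0$ or $m$ and read by rounding. Initially only the flag is set, and the dynamics always write zero to it.

The output of the dynamics on layer 1 depends only on the flag and the action. The output on layer $t+1$ depends only on layer $t$. If the flag or register being read is zero, the output is zero. Otherwise it consists of a nonzero register and, on each channel, a value $\vartheta v$.

Here $\vartheta\in\{0,1\}$ is an unknown bit assigned to the channel. The new register and the number $v\in[-3m,3m]$ are known functions of what was read. Assumption 1 holds with the normalized values $v$ as features. An action passes through the layers and disappears, so the system is $(k,0)$-recoverable with any constant feedback.

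The noise is white, except in layer $t$ of $x_t$, as specified below. Flags and registers always receive white noise. They are all read correctly, except with probability $\mathrm{poly}(m)e^{-m^2/8}\le\alpha$ per episode. We analyze the system with correct reading and absorb this probability into our error terms.

With correct reading, only $u_0$ matters, and only layer $t$ is active at time $t$. The registers carry memory forward, and their contents are known functions of earlier observations.

**A block.** A block follows one channel through $2m+2$ consecutive layers. Its noise is $\omega_0=g_0$ and $\omega_{i+1}=h_i(\omega_i)+g_{i+1}$, where
$$h_i(y)=\begin{cases}m\big(\operatorname{dist}(y,2\mathbb Z)-\tfrac12\big),&0\le i\le m,\\ \max\{-m,\min\{m,m^2y\}\},&m<i\le2m.\end{cases}$$
The observed values are $y_i=\omega_i+\vartheta v_i$. The dynamics either *engage* the block, by setting $v_0=\alpha$, or set $v_0=0$. They then let $v_{i+1}$ be a multiple of $\alpha$ nearest to
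$$h_i(y_i)-h_i(y_i-v_i).$$
Storing $v_i$ takes $O(m\log m)$ bits. A star denotes the last index, $2m+1$.

**Lemma 4.**

1. Given the earlier observations, each $y_i$ is Gaussian with variance one. Its means under $\vartheta=0$ and $\vartheta=1$ differ by at most $\alpha$.
2. Suppose $\vartheta=0$ and the block is engaged. Then $|v_m|=1$ with probability at least $1-3/m$, and $y_*>0>y_*-v_*$ with probability at least $1/5$.
3. We have $|\omega_*|\ge1$ with probability at least $1-2\alpha$.

*Proof.* The mean of $y_0$ is $\vartheta v_0$, and that of $y_{i+1}$ is $\vartheta v_{i+1}+h_i(y_i-\vartheta v_i)$. This proves the first claim.

For the second claim, note that a Gaussian of variance one, reduced modulo 2, has density in $[0.49,0.51]$. This follows from its Fourier series. If $i<m$ and $\operatorname{dist}(y_i,\mathbb Z)>|v_i|$, then $|v_{i+1}|=m|v_i|$. So $|v_m|=1$, except with probability at most $2.04\sum_{i<m}m^i\alpha\le3/m$.

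In that case $h_m(y_m-v_m)=-h_m(y_m)$. With probability at least $0.245$, we also have $h_m(y_m)\ge m/4$. Suppose in addition that all $|g_i|\le m/10$, which fails with probability at most $\alpha$. The sequence $y_i-v_i$ obeys the same recursion as $y_i$, up to an error $\alpha$ per step. Thus $y_{m+1}>m/10$ and $y_{m+1}-v_{m+1}<-m/10$, and the later maps preserve both signs.

For the third claim, given the past, $|\omega_i|<1/m$ has probability at most $1/m$. Except with probability $\alpha$, some $i$ with $m<i\le2m$ therefore has $|\omega_i|\ge1/m$. If all $|g_i|\le m/10$, every later value has magnitude at least $0.9m$. ∎

By the first claim, the chain rule for KL and Pinsker's inequality, changing the unknown bits changes the joint law of $\mathrm{poly}(m)$ blocks by at most
$$\mathrm{poly}(m)\,\alpha\quad\text{in total variation.}\tag{15}$$

**Proof of (a).** Use one channel and only the indices $0,\dots,m$ of one block, so $k=m+1$. The first action $u_0\in\{0,1\}$ engages the block exactly when $u_0=1$. Let $\Pi$ contain the two constant policies. Assumption 2 holds with $\sigma=1/(1+m)$.

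We claim that no replay has $\max_\pi\operatorname{err}(\pi)\le\sigma^2/4$ under both values of $\vartheta$. Suppose one does, and let $\pi\in\Pi$ differ from $\kappa$ in its first action. Let $v(x)$ be the value $v_m$ that the dynamics compute from a trajectory $x$.

Draw $x\sim P^\kappa$ under $\vartheta=0$. By Lemma 1, the law of $\rho_\pi x$ is within $1/4$ of $P^\pi$. A real trajectory has $v=0$ with probability $1-o(1)$ if $u_0=0$. By Lemma 4, it has $|v|=1$ with probability $1-o(1)$ if $u_0=1$. Hence
$$\Pr\big(|v(\rho_\pi x)-v(x)|=1\big)\ge3/4-o(1).$$

On this event, the two versions of $W^\pi(\rho_\pi x)-W^\kappa(x)$, for $\vartheta=0$ and $\vartheta=1$, differ by one in some coordinate. But by Markov's inequality and (15), each version has norm below $1/2$ with probability $1-o(1)$. This is a contradiction.

A successful algorithm therefore distinguishes the two systems with advantage at least $1/3$. By (15), it needs at least $m^m/\mathrm{poly}(m)$ episodes. ∎

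**Proof of (b).** Choose a prime $q$ with $m<q\le2m$. The unknown parameter is $\theta\in\{0,1\}^m$, the first action is $u\in\{0,1\}^m$, and $\Pi$ contains the $2^m$ constant policies. The channels are indexed by $(i,\ell)\in\{1,\dots,m\}\times(\mathbb F_q\setminus\{0\})$. Channel $(i,\ell)$ has the unknown bit $\theta_i$.

For a block on this channel, define
$$O=\mathbf 1\{y_*>0\},\qquad A=\mathbf 1\{\omega_*>0\},\qquad b=O-\mathbf 1\{y_*-v_*>0\}.$$
Then $O-A=\theta_ib$. The registers can compute $O$ and $b$, while $A$ depends only on the noise. An unengaged block has $b=0$.

*Stages.* There are $q-1$ stages, each consisting of $4m$ consecutive blocks on all channels in parallel. We compute in $\mathbb F_q$, starting from $Y_0=A_0=1$.

In stage $s$, the register keeps a balance $\ell_i$ for each $i$, initially $(1-2u_i)Y_{s-1}$. Whenever $\ell_i\ne0$, the next block is engaged on channel $(i,\ell_i)$, and the balance is then replaced by $\ell_i-\ell_ib$. No other blocks are engaged. Summing over all blocks and channels of the stage, put
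$$Y_s=Y_{s-1}\sum_iu_i+\sum\ell\,O,\qquad A_s=\sum\ell\,A .$$
The register stores each $Y_s$.

If all balances end at zero, then
$$Y_s-A_s=Y_{s-1}\sum_i\big(u_i+\theta_i(1-2u_i)\big)=d\,Y_{s-1},\tag{16}$$
where $d\in\{0,\dots,m\}$ is the Hamming distance between $u$ and $\theta$.

Under $\theta=0$, each engaged block clears its balance with conditional probability at least $1/5$, by Lemma 4. So, by (15), the identity (16) holds in all stages under any $\theta$, except with probability $mq(4/5)^{4m}+\mathrm{poly}(m)\alpha$.

*An equality test.* For a power series $F$ over $\mathbb F_q$ with $F(0)=1$, let $\chi(F)$ be the coefficient of $X^{q-2}$ in $F'/F$. It depends only on $F$ modulo $X^q$, and $\chi(FG)=\chi(F)+\chi(G)$.

Put $\mathsf Y=\sum_{s<q}Y_sX^s$ and $\mathsf A=\sum_{s<q}A_sX^s$. Equation (16) says that $\mathsf A\equiv(1-dX)\mathsf Y$ modulo $X^q$. By Fermat's little theorem,
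$$\chi(\mathsf A)=\chi(\mathsf Y)-d^{\,q-1}=\chi(\mathsf Y)-\mathbf 1\{u\ne\theta\}.\tag{17}$$

Add a last layer whose register stores $\chi(\mathsf Y)$. It has one output coordinate, on which the dynamics vanish. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Whenever all blocks have $|\omega_*|\ge1$, let the noise on this coordinate have conditional mean $m\chi(\mathsf A)$.

On that set, different sign patterns are at distance at least two, so this mean is an $m^2$-Lipschitz function of the earlier noise. Extend it to all noise sequences with the same Lipschitz constant and with values in $[0,mq]$.

The resulting noise law depends on neither $\theta$ nor $u$. It satisfies Assumption 2 with $\Lambda\le2m^2$ and $R_0=\mathrm{poly}(m)$. The number of layers is
$$k=4m(q-1)(2m+2)+1=\Theta(m^3).$$

*Hardness.* The cost is zero if the output coordinate, divided by $m$, rounds to the stored $\chi(\mathsf Y)$, and one otherwise. By (17) and Lemma 4, its expectation is $o(1)$ for $u=\theta$ and $1-o(1)$ for every other $u$. A $1/2$-optimal policy must therefore choose $u=\theta$.

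Let $Q_u$ be the trajectory law in which all blocks run with $\theta=0$ and the output coordinate has conditional mean $m\cdot((\chi(\mathsf Y)-1)\bmod q)$. This law does not depend on the unknown parameter. For $u\ne\theta$, equations (15) and (17) and Lemma 4 show that the true law is within
$$mq(4/5)^{4m}+\mathrm{poly}(m)\alpha\le2^{-m}$$
of $Q_u$ in total variation.

Draw $\theta$ uniformly, and couple an algorithm using $N'$ episodes with its run against the laws $Q_u$. In the latter run, one of its $N'$ first actions or its answer equals $\theta$ with probability at most $(N'+1)2^{-m}$. Until that happens, the coupling fails with probability at most $2^{-m}$ per episode.

The success probability is thus at most $(2N'+1)2^{-m}$. Success probability $2/3$ requires $N'\ge2^{m-2}=2^{\Omega(k^{1/3})}$. ∎
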